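# Eigenvalue Bounds Versus All Polynomial-Time Bounds for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The eigenvalue bound for the Quadratic Assignment Problem (QAP) uses only the spectra of the two symmetric data matrices. We ask how much a more elaborate bound can be guaranteed to gain. We give a polynomial-time reduction from satisfiability to QAP instances of order $n$ with any two prescribed spectra. For a satisfiable formula, the eigenvalue bound is within $\tau$ of the optimum. For an unsatisfiable formula, every permutation is within $\tau$ of the mean of the objective over orthogonal matrices. Here $\tau$ is an arbitrarily small fixed fraction of the distance between the upper and lower eigenvalue bounds, plus the part of that distance due to the $n^\delta$ largest and smallest eigenvalues, for any fixed $\delta>0$.

Consequently, unless P = NP, no polynomial-time bound always closes a fixed positive fraction of the gap left by the basic or the projected eigenvalue bound. This remains true when the spectra are fixed in advance to be any polynomial-time computable, uniformly bounded sequences with nondegenerate limiting distributions. Without any complexity assumption, we obtain instances of the second kind on which $n^{\Omega(1)}$ levels of the Lasserre hierarchy return exactly the basic eigenvalue bound.

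**Keywords:** Quadratic Assignment Problem, Eigenvalue Bounds, Semidefinite Programming, Hardness of Approximation.

## 1 Introduction

Let $A$ and $B$ be symmetric $n\times n$ matrices, and let $\Pi$ be the set of permutation matrices. We study the homogeneous Koopmans–Beckmann problem

$$\mathrm{QAP}(A,B):\qquad \min\ \operatorname{tr}AXBX^T\quad\text{s.t.}\quad X\in\Pi .$$

Exact algorithms for QAP depend on lower bounds that are both strong and cheap. Among the cheapest are the eigenvalue bound of [9] and its projected version [11]. Anstreicher and Wolkowicz [3] showed that the first is the value of a semidefinite program (SDP). Anstreicher [1] gave an SDP interpretation of the second, compared it with the relaxations of [23], and suggested that the connection might lead to better inexpensive bounds. It did lead to the quadratic programming bound of [2], and SDP bounds are now used in exact solvers [13].

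These improvements are substantial on benchmark problems. We ask whether any of them, or any future polynomial-time bound, can come with a guarantee. For which spectra is there an efficient bound that always closes, say, one percent of the gap between the eigenvalue bound and the optimum? The classical inapproximability of QAP [21] does not answer this, since it controls neither the spectra nor the position of the eigenvalue bound.

We show that, if P $\ne$ NP, any guaranteed gain is at most the contribution of the $n^\delta$ extreme eigenvalues, plus an arbitrarily small fraction of the distance between the upper and lower eigenvalue bounds. The spectra are prescribed exactly, and need not be related to each other. We also prove an unconditional counterpart for SDP relaxations.

The closest earlier results concern approximate graph isomorphism. Makarychev, Manokaran and Sviridenko [15] derived from the Unique Games Conjecture that it is hard to distinguish edge overlap $1-\epsilon$ from overlap $\epsilon$. O'Donnell, Wright, Wu and Zhou [17] obtained a constant gap from a hypothesis on random linear systems, and an unconditional Lasserre gap. Neither construction prescribes the spectra. Optimality of spectral bounds has been studied for Max-Cut under the Unique Games Conjecture [18], and for particular random ensembles under conjectures on low-degree polynomials [5, 6].

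We borrow two ideas from this literature. One is to compare a linear system over $\mathbb F_2$ with its homogeneous version [7, 17]. The other is to identify vertices by replacing them with randomly joined clouds [15]. Our contribution is to realize both ideas by *orthogonal matrices*, so that the computational problem is encoded entirely in the eigenvectors and the eigenvalues remain free.

In Section 2 we review the eigenvalue bounds and state the main theorem. Section 3 constructs two families of orthogonal matrices, which are combined in Section 4 to prove the theorem. Section 5 treats SDP relaxations.

**Notation.** We write $A\bullet B=\operatorname{tr}AB^T$, and $A\otimes B$ for the Kronecker product. The all-ones vector is $e$, the unit vectors are $e_i$, and $E=ee^T$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The set of orthogonal matrices is $\mathcal O$, and $\lambda(A)$ is the vector of eigenvalues of $A$. The minimum and maximum of $\sum_i a_ib_{\pi(i)}$ over permutations $\pi$ are $\langle a,b\rangle_-$ and $\langle a,b\rangle_+$. A *partial permutation matrix* is a 0–1 matrix with at most one 1 in each row and column. The name of an optimization problem also denotes its value.

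## 2 Eigenvalue Bounds and Their Optimality

Let $\mathrm{SDP}(A,B)$ be the problem of minimizing $(B\otimes A)\bullet Y$ over $Y\succeq0$, subject to the linear equations obtained from $XX^T=X^TX=I$ by substituting $Y$ for $\mathbf{vec}(X)\mathbf{vec}(X)^T$.

**Proposition 2.1** [9, 3] $\ \min_{X\in\mathcal O}\operatorname{tr}AXBX^T=\mathrm{SDP}(A,B)=\langle\lambda(A),\lambda(B)\rangle_-$.

This is the basic eigenvalue bound. If $A$ and $B$ have constant row sums, and the columns of $V$ are an orthonormal basis of $e^\perp$, the projected bound [11, 1] is

$$\mathrm{PB}(A,B)=\langle\lambda(V^TAV),\lambda(V^TBV)\rangle_-+(e^TAe)(e^TBe)/n^2 .$$

Call $a,b\in\mathbb R^n$ a *sorted pair* if $a_1\ge\dots\ge a_n$ and $b_1\le\dots\le b_n$, so that $\langle a,b\rangle_-=a^Tb$. For such a pair define

$$\mu=\frac{(e^Ta)(e^Tb)}n,\qquad W_k=\sum_{1\le i\le\min(k,\,n/2)}(a_i-a_{n+1-i})(b_{n+1-i}-b_i),\qquad W=W_n .$$

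If $A$ and $B$ have these spectra, then $\mu$ is the mean of the objective over $\mathcal O$, and $W=\langle a,b\rangle_+-\langle a,b\rangle_-$ is the width of its range. The number $W_k$ is the part of this width due to the $k$ largest and $k$ smallest eigenvalues. For fixed rational $\epsilon,\delta\in(0,1)$ put

$$\tau=\epsilon W+W_{n^\delta}.$$

**Theorem 2.2** *Fix $\epsilon$ and $\delta$. There are a constant $C$ and a deterministic algorithm with the following properties. Given a Boolean formula of length $\ell\ge2$ and an integer $n\ge\ell^C$, the algorithm constructs, in time polynomial in $n$, orthonormal bases $(u_\nu)$ and $(v_\nu)$ of $\mathbb R^n$ with all $u_\nu u_\nu^T$ and $v_\nu v_\nu^T$ rational. For every sorted pair $a,b$, the matrices*

$$A=\sum_\nu a_\nu u_\nu u_\nu^T,\qquad B=\sum_\nu b_\nu v_\nu v_\nu^T\tag{1}$$

*satisfy the following.*

1. *If the formula is satisfiable, then $\mathrm{QAP}(A,B)\le\langle a,b\rangle_-+\tau$.*
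2. *If it is unsatisfiable, then $|\operatorname{tr}AXBX^T-\mu|\le\tau$ for every $X\in\Pi$.*
3. *Let $V$ consist of the first $n$ columns of the reflection of $\mathbb R^{n+1}$ that exchanges $e/\sqrt{n+1}$ and $e_{n+1}$. Then 1 and 2 also hold for $\mathrm{QAP}(VAV^T,VBV^T)$, whose projected eigenvalue bound is $\langle a,b\rangle_-$.*

In part 3, $V$ is rational when $n+1$ is a square. One may also add multiples of $E$ to make both matrices entrywise positive. This shifts PB and all objective values by the same constant.

The proof is given in Section 4. To state its consequences, call a sequence of sorted pairs, one for each $n$, *diffuse* if for some $\delta,c>0$ and all large $n$,

$$W_{n^\delta}=o(W),\qquad \mu-\langle a,b\rangle_-\ge cW>0 .$$

For example, suppose that the spectra are uniformly bounded and that their empirical distributions converge to limits that are not point masses. Then $W$ and $\mu-\langle a,b\rangle_-$ are of order $n$, while $W_{n^\delta}=O(n^\delta)$, so the sequence is diffuse. Low-rank spectra can also be diffuse: take $\lceil n^{0.01}\rceil$ eigenvalues equal to each of $\pm1$, and the rest zero.

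**Corollary 2.3** *Assume* P $\ne$ NP. *Fix $\epsilon,\delta$ and a sequence of rational sorted pairs computable in time polynomial in $n$. Let $\mathrm{LB}\le\mathrm{QAP}$ be any lower bound computable in polynomial time. Each of the following occurs, for infinitely many $n$, on a rational instance with the prescribed spectra.*

1. $\mathrm{LB}\le\langle a,b\rangle_-+\tau$, *although* $\mathrm{QAP}\ge\mu-\tau$.
2. *A given polynomial-time heuristic returns a permutation of value at least $\mu-\tau$, although $\mathrm{QAP}\le\langle a,b\rangle_-+\tau$.*
3. *If the sequence is diffuse, and $\epsilon'>0$ is given, then*
$$\frac{\mathrm{LB}-\langle a,b\rangle_-}{\mathrm{QAP}-\langle a,b\rangle_-}\le\epsilon',$$
*with a positive denominator.*

*The same holds for instances with constant row sums and projected spectra $a,b$, with* PB *as the eigenvalue bound.*

**Proof:** If part 1 failed for all large $n$, we could decide satisfiability by constructing (1) and comparing LB with $\langle a,b\rangle_-+\tau$. If part 2 failed, we could compare the heuristic's value with $\mu-\tau$. For a diffuse sequence, with its own $\delta$, we have $\tau\le2\epsilon W$ for large $n$. Part 1 then bounds the ratio by $2\epsilon/(c-2\epsilon)$, and $\epsilon$ can be taken arbitrarily small. For PB use part 3 of the theorem, with $n+1$ a square. □

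Some error terms in Theorem 2.2 are unavoidable. When $b=-a$, equality $\mathrm{QAP}=\langle a,b\rangle_-$ says that two weighted graphs are isomorphic. Exact equality in part 1 would therefore give a quasipolynomial algorithm for satisfiability [4].

Likewise, replacing $n^\delta$ by an efficiently computable $k=n^{o(1)}$ would give an algorithm with running time $2^{\ell^{o(1)}}$. To see this, let $A=-UU^T$ and $B=U'U'^T$, where $U$ and $U'$ have $10k$ orthonormal columns. Then

$$\sqrt{-\mathrm{QAP}(A,B)}=\max_{\|Z\|_F=1}\ \max_{X\in\Pi}\ (UZU'^T)\bullet X .$$

Taking $Z$ in a net approximates this value to any fixed relative accuracy using $2^{O(k^2)}$ linear assignment problems. That separates the two cases when $\epsilon=1/10$.

## 3 Two Families of Orthogonal Matrices

The first family encodes a system of linear equations. A *$D$-system* is a list of $N$ linear equations over $\mathbb F_2$, each involving three distinct variables, in which every variable occurs at most $D$ times. Its *value* is the largest fraction of the equations that can be satisfied simultaneously.

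**Proposition 3.1** [12, 19] *There are constants $c_0>0$ and $D$ such that, for every $\eta>0$, there is a polynomial-time map taking satisfiable formulas to $D$-systems of value at least $1-\eta$, and unsatisfiable formulas to $D$-systems of value at most $1-c_0$.*

This is the standard bounded-occurrence form of Håstad's theorem, which gives the values $1-\eta$ and $1/2+\eta$. One makes a copy of each variable for each occurrence, and equates the copies along a bounded-degree graph of edge expansion at least one. An equality $x=x'$ is written as $x+y+y'=0$, $x'+y+y'=0$ with new variables $y,y'$. The minimum number of violated equations is unchanged, and the number of equations grows by a bounded factor.

Fix a $D$-system. For equation $j$, choose a solution $s^j$, and let $G_j$ be the group of the four solutions of the corresponding homogeneous equation. Let $\Omega_j$ be a set of 18 points, divided into six *cells*:

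- three copies of $G_j$, with points $(j,0,g)$, $(j,1,g)$ and $(j,2,g)$;
- for each variable $x$ of equation $j$, a copy of $\mathbb F_2$, with points $(j,x,y)$.

Put $\Omega=\bigcup_j\Omega_j$. For an assignment $s$ to the variables of equation $j$, let $\mathcal N(s)$ be the $6\times4$ matrix whose $((x,y),g)$ entry is 1 if $g_x+s_x=y$, and 0 otherwise. Distinct elements of $G_j$ agree in exactly one coordinate, so $\mathcal N(s)^T\mathcal N(s)=2I+E$. Define

$$J=\frac15\begin{pmatrix}2\mathcal N(s)\\ I\\ 4I-E\end{pmatrix},\qquad Z_j(s)=\begin{pmatrix}0&J^T\\ J&I-JJ^T\end{pmatrix}.$$

The columns of $J$ are indexed by the points $(j,0,g)$, and its three row blocks by $(j,x,y)$, $(j,1,g)$ and $(j,2,g)$. Since

$$25J^TJ=(8I+4E)+I+(16I-4E)=25I,$$

$Z_j(s)$ is an orthogonal matrix indexed by $\Omega_j$.

Next let $H_d=I-(2/d)E$, of order $d$, for $d\ne2$, and let $H_2=\frac15\left(\begin{smallmatrix}3&4\\4&-3\end{smallmatrix}\right)$. Each $H_d$ is orthogonal, with all entries at least $1/d$ in absolute value. Let $H$ be the matrix on $\Omega$ that acts as $H_d$ on the $d$ points $(j,x,y)$ with a given $x$ and $y$, and as the identity on the copies of the groups $G_j$. Define

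$$S=H\bigoplus_jZ_j(0),\qquad T=H\bigoplus_jZ_j(s^j).$$

These matrices are rational and orthogonal, with at most $18D$ nonzero entries in each row and column.

An assignment $z$ determines a permutation matrix $P(z)$ that acts on every cell by a translation. It adds $z_x$ to $y$ in each point $(j,x,y)$. On the three copies of $G_j$ it adds $z|_j+s^j$ if $z$ satisfies equation $j$, and adds 0 otherwise. Here $z|_j$ is the restriction of $z$ to the variables of equation $j$.

Finally, let $\Psi$ be the orthonormal basis of $\mathbb R^\Omega$ formed by the normalized $\pm1$ characters of the cells. Each equation accounts for 18 of its vectors.

**Lemma 3.2** *Let $\psi\in\Psi$ be supported on $\Omega_j$. Then $P(z)\psi$ and $P(z)T\psi$ depend only on $z|_j$, and $P(z)\psi=\sigma\psi$ with $\sigma=\pm1$. If $z$ satisfies equation $j$, then $P(z)T\psi=\sigma S\psi$, with the same $\sigma$.*

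**Proof:** A translation multiplies a character by a sign. Since $P(z)$ commutes with $H$, we have $P(z)T\psi=HP(z)Z_j(s^j)\psi$, which involves only the action of $P(z)$ on $\Omega_j$. If $z$ satisfies equation $j$, the translations turn the relation $g_x+s^j_x=y$ into $g_x=y$, and preserve the blocks $I$ and $4I-E$. Hence $P(z)Z_j(s^j)=Z_j(0)P(z)$ on $\Omega_j$. □

Consider the following game $\Gamma$ for two players who cannot communicate. A pair $(\omega,\omega')\in\Omega^2$ is drawn with probability $S_{\omega\omega'}^2/|\Omega|$. The first player sees $\omega$ and names a point $\zeta$ in the cell of $\omega$. The second sees $\omega'$ and names a point $\zeta'$ in the cell of $\omega'$. They win if $T_{\zeta\zeta'}\ne0$. The *value* of a game is the largest possible winning probability. Private or shared randomness does not increase it.

**Proposition 3.3** [20] *For each $v<1$ there is $\vartheta<1$ such that, in any two-player game with value at most $v$ and at most four answers per question, the probability of winning all of $r$ independent copies played in parallel is at most $\vartheta^r$.*

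**Lemma 3.4** *If the system has value at most $1-c_0$, then $\Gamma$ has value at most $1-c_0/(113D^2)$. Its $r$-fold repetition therefore has value at most $\vartheta^r$, where $\vartheta<1$ depends only on $c_0$ and $D$.*

**Proof:** Fix deterministic strategies. For each variable $x$ choose an equation $j(x)$ containing it, and define $z_x$ by letting $(j(x),x,z_x)$ be the first player's answer to $(j(x),x,0)$.

Suppose that $z$ violates equation $j$, and let $(j,0,g)$ be the second player's answer to $(j,0,0)$. Since $g+s^j$ solves the equation, $g_x+s^j_x\ne z_x$ for one of its variables $x$. The entry of $T$ in row $(j(x),x,z_x)$ and column $(j,0,g)$ is then zero. Thus the players lose on the pair $((j(x),x,0),(j,0,0))$. The entry of $S$ at this pair is $2/5$ times an entry of $H_d$, so the pair has probability at least $(2/5D)^2/(18N)$. There are at least $c_0N$ violated equations, and they give distinct pairs. □

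In $\Gamma$ the players must respect the cells, whereas a permutation in QAP need not. The second family of matrices will make any other choice useless.

**Lemma 3.5** *Fix a rational $\gamma\in(0,1)$. Given $n\ge2$, one can compute in time polynomial in $n$ an integer $M=O(\sqrt{\log n})$ and rational orthogonal $M\times M$ matrices $R_1,\dots,R_n$ such that the matrices $K_{ij}=R_iR_j^T$, $i\ne j$, have the following properties.*

1. *Any $\rho M^2$ entries of $K_{ij}$ have sum of squares at most $(8\sqrt\rho+2\gamma^2)M$.*
2. *$|K_{ij}\bullet(PK_{kl}Q^T)|\le\gamma M$ whenever $(i,j)\ne(k,l)$ and $P,Q$ are partial permutation matrices.*

**Proof:** Let $M=\lceil C_\gamma\sqrt{\log n}\rceil$, with $C_\gamma$ a large constant. We choose the matrices successively in $SO(M)$, maintaining 1, 2 and the auxiliary condition

$$|K_{ij}\bullet P|\le\gamma M/4\quad\text{for all partial permutation matrices }P.\tag{2}$$

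Suppose that $R_1,\dots,R_{t-1}$ have been chosen. Let $\mathcal F=\{Z:\|Z\|_4\le2\}$, where $\|\cdot\|_4$ is the entrywise 4-norm. By Hölder's inequality, property 1 holds if $K_{ij}$ is within Frobenius distance $\gamma\sqrt M$ of $\mathcal F$. It therefore suffices that $f(R_t)\le\gamma M$ for every function $f$ that involves $R_t$ and has one of the forms

$$\sqrt M\operatorname{dist}(K_{ij},\mathcal F),\qquad \pm K_{ij}\bullet(PK_{kl}Q^T),\qquad \pm4K_{ij}\bullet P .$$

There are at most $5n^4(M+1)^{2M}$ such functions, and each is $4\sqrt M$-Lipschitz in the Frobenius norm.

First take $R_t=R$ uniformly distributed on $SO(M)$. We use the moments $\mathbb ER=0$, $\mathbb ER_{ab}R_{cd}=\delta_{ac}\delta_{bd}/M$ and $\mathbb ER_{ab}^4\le3/M^2$. We also use the concentration inequality [16, Theorem 5.17]: for $\Lambda$-Lipschitz $f$,

$$\Pr[f\ge\mathbb Ef+s]\le\exp\big(-(M-2)s^2/(24\Lambda^2)\big).\tag{3}$$

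We claim that all our functions have mean at most $\gamma M/4$. For the first form, $\mathbb E\|K_{ij}\|_4\le3^{1/4}<3/2$, so (3) gives $\Pr[K_{ij}\notin\mathcal F]\le e^{-(M-2)/96}$, while always $f\le M$. Functions that are linear in $R$ have mean zero. It remains to consider the second form when the index $t$ occurs twice.

- If $i=k=t$, then $j\ne l$ and the mean is $\pm(\operatorname{tr}P/M)\,K_{jl}\bullet Q$, which is bounded by (2). The case $j=l=t$ is symmetric.
- If $i=l=t$ or $j=k=t$, the function has the form $\pm\operatorname{tr}(RGRG')$ with $\|G\|,\|G'\|\le1$. Its mean is $\pm G\bullet G'/M\le1$.

This proves the claim. By (3), each function exceeds $\gamma M/2$ with probability $\exp(-\Omega(\gamma^2M^2))$. For large $C_\gamma$, a union bound gives an $R$ at which all the functions are at most $\gamma M/2$. Every element of $SO(M)$ within Frobenius distance $\gamma\sqrt M/8$ of this $R$ is then an acceptable choice.

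To find one, put $\xi=\gamma/16$. Moving the rotation angles of $R$ into $[-\pi+\xi,\pi-\xi]$ changes $R$ by at most $\xi\sqrt M$. The result is a Cayley transform $2(I-Z)^{-1}-I$, with $Z$ skew-symmetric and $\|Z\|\le2/\xi$. Round the entries of $Z$ toward zero to multiples of $1/\kappa$, where $\kappa=\lceil2\sqrt M/\xi\rceil$. The Cayley transform is 2-Lipschitz on skew-symmetric matrices, so it moves by at most a further $\xi\sqrt M$.

The rounded matrix is $1/\kappa$ times an integer matrix whose entries have absolute sum $O(M^2)$. There are only $2^{O(M^2)}=n^{O(1)}$ such matrices. We enumerate their Cayley transforms and test 1, 2 and (2) directly, in polynomial time. □

## 4 Instances with Prescribed Spectra

We first fix the constants. Let $m\ge2/\epsilon$ be a power of 4, and let $\Theta$ be an orthogonal $m\times m$ matrix with entries $\pm1/\sqrt m$. Writing $\Delta=m(18D)^{2r}$, choose an integer $r$, then $\theta>0$, and then $\gamma$, so that

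$$\big(8\sqrt{2\theta\Delta}+2\gamma^2\big)^{1/2}+\big(8\vartheta^{r/2}+2\gamma^2\big)^{1/2}+\frac{\Delta\gamma}{\theta^2}\le\frac{\epsilon}{2m}.\tag{4}$$

Finally let $\eta=\epsilon/(rm)$. This order is legitimate because $c_0$, $D$ and $\vartheta$ do not depend on $\eta$.

Given a $D$-system and a large $n$, apply Lemma 3.5 and set

$$n_0=|\Omega|^{rm}M,\qquad n_1=mn_0,\qquad L=\lfloor n/n_1\rfloor,\qquad n_2=Ln_1 .$$

We first work in dimension $n_2$. A *site* is a triple $(t,i,\omega)$ with $1\le t\le L$, $1\le i\le m$ and $\omega\in\Omega^{rm}$. We call $t$ its *block*. Its *color* consists of $t$, $i$ and the list of cells containing the components of $\omega$. Each site carries $M$ coordinates, so a block has $n_1$ coordinates. Assign distinct matrices of Lemma 3.5 to the colors, and let $R$ be the block-diagonal matrix that acts on each site by the matrix of its color.

Regard $\Omega^{rm}$ as $(\Omega^r)^m$. Let $S_i$ act as $S^{\otimes r}$ on the $i$th factor and as the identity on the others, and define $T_i$ in the same way. For $\nu=(k,t,\psi,l)$, where $k\le m$, $t\le L$, $\psi\in\Psi^{\otimes rm}$ and $l\le M$, define

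$$u_\nu=R\sum_{i=1}^m\Theta_{ik}\,e_t\otimes e_i\otimes S_i\psi\otimes e_l,\qquad v_\nu=R\sum_{i=1}^m\Theta_{ik}\,e_t\otimes e_i\otimes T_i\psi\otimes e_l .\tag{5}$$

Both families are orthonormal bases, and each vector is a rational vector times a power of $\sqrt2$. The $n_0$ indices with a given $(k,t)$ form a *batch*. We number the indices batch by batch, with batch $(k,t)$ in position $(k-1)L+t$. Thus every block receives eigenvalues from all parts of the spectrum.

For an assignment $z$, let $X(z)=I_L\otimes I_m\otimes P(z)^{\otimes rm}\otimes I_M$. This permutation matrix preserves colors, so it commutes with $R$. The factors of $\psi$ associate a list of $rm$ equations with each $\nu$. By Lemma 3.2, $X(z)v_\nu$ depends only on the variables of these equations, and

$$X(z)v_\nu=\pm u_\nu\quad\text{if $z$ satisfies the equations associated with }\nu.\tag{6}$$

Indeed, each term of (5) acquires the same sign, namely the product of the signs $\sigma$ of the factors of $\psi$.

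By bilinearity it will suffice to study spectral projections. Put

$$A_p=\sum_{\nu\le p}u_\nu u_\nu^T,\qquad B_q=\sum_{\nu\le q}v_\nu v_\nu^T,\qquad \phi_X(p,q)=\operatorname{tr}A_pXB_qX^T .$$

In the next two lemmas, $p$ and $q$ are multiples of $n_0$ in $[0,n_2]$, and $w=\min(p,q,n_2-p,n_2-q)$.

**Lemma 4.1** *If $z$ satisfies at least a fraction $1-\eta$ of the equations, then $\phi_{X(z)}(p,q)\ge\min(p,q)-\epsilon w$.*

**Proof:** The matrix $y_{\nu'\nu}=(u_{\nu'}^TX(z)v_\nu)^2$ is doubly stochastic. By (6), $y_{\nu\nu}=1$ for all but a fraction $rm\eta=\epsilon$ of each batch. If $p\le q$, then

$$p-\phi_{X(z)}(p,q)=\sum_{\nu'\le p,\ \nu>q}y_{\nu'\nu}.$$

Only exceptional rows and columns contribute, so the sum is at most $\epsilon\min(p,n_2-q)=\epsilon w$. The case $p>q$ is symmetric. □

**Lemma 4.2** *If the system has value at most $1-c_0$, then $|\phi_X(p,q)-pq/n_2|\le\epsilon w$ for every permutation matrix $X$.*

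**Proof:** Let $k_t$ be the number of batches of block $t$ among the first $p$ indices, and let $F^t$ be the projection onto the first $k_t$ columns of $\Theta$. By (5),

$$A_p=R\Big(\bigoplus_t\big[F^t_{ii'}S_iS_{i'}^T\big]_{i,i'}\otimes I_M\Big)R^T.\tag{7}$$

The terms with $i=i'$ form a diagonal matrix, equal to $(k_t/m)I$ on block $t$. Let $A'$ be the remaining part, which has zero diagonal. Decompose $B_q$ in the same way. Conjugation by a permutation matrix preserves diagonal and off-diagonal parts, so they contribute separately to $\phi_X(p,q)$.

*The diagonal parts.* Let $p'$ and $q'$ be the remainders of $p/n_0$ and $q/n_0$ modulo $L$. The diagonal of $A_p$ is a constant vector plus $1/m$ times the indicator of $p'n_1$ coordinates, and similarly for $B_q$. As $X$ varies, their contribution therefore stays in an interval of length

$$\frac{n_1}{m^2}\min(p',L-p',q',L-q')\le\frac wm\le\frac{\epsilon w}2 .$$

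Its average over all permutations is $pq/n_2$. It remains to show that $|A'\bullet XB'X^T|\le\epsilon w/2$.

*The off-diagonal parts.* Write $A'=R(\bar A\otimes I_M)R^T$ and $B'=R(\bar B\otimes I_M)R^T$, where $\bar A$ and $\bar B$ are indexed by sites. By (7), both have spectral norm at most one and at most $\Delta$ nonzero entries in each row. Their nonzero entries join sites of different colors in the same block.

Call block $t$ *active* for $A'$ if $0<k_t<m$. The matrix $A'$ vanishes on all other blocks, and there are at most $\min(p,n_2-p)/n_0$ active ones. Let $h$ be the smaller of the numbers of active blocks for $A'$ and $B'$. Then

$$hn_1\le mw.\tag{8}$$

Partition $X$ into $M\times M$ partial permutation matrices $X_{\alpha\beta}$, indexed by pairs of sites. Let $Mx_{\alpha\beta}$ be the number of ones in $X_{\alpha\beta}$, so that $(x_{\alpha\beta})$ is doubly stochastic. Writing $K_{\alpha\alpha'}$ for the matrix of Lemma 3.5 given by the colors of $\alpha$ and $\alpha'$, we have

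$$A'\bullet XB'X^T=\sum\bar A_{\alpha\alpha'}\bar B_{\beta\beta'}\;K_{\alpha\alpha'}\bullet\big(X_{\alpha\beta}K_{\beta\beta'}X_{\alpha'\beta'}^T\big),\tag{9}$$

summed over the quadruples with $\bar A_{\alpha\alpha'}\bar B_{\beta\beta'}\ne0$. A term uses $x_{\alpha\beta}x_{\alpha'\beta'}M^2$ positions in the $(\alpha,\alpha')$ submatrix of $A'$. Different terms use disjoint sets of positions.

We need the following estimate. Suppose that a set $\mathcal T$ of terms involves sites $\alpha$ from at most $h$ blocks, and that

$$\sum_{\mathcal T}\bar A_{\alpha\alpha'}^2\,x_{\alpha\beta}x_{\alpha'\beta'}\le\rho\,hn_1/M.\tag{10}$$

Then the sum of these terms has absolute value at most

$$(8\sqrt\rho+2\gamma^2)^{1/2}\,hn_1.\tag{11}$$

To prove this, let $\rho_{\alpha\alpha'}$ be the fraction of the $(\alpha,\alpha')$ submatrix used by $\mathcal T$. On the blocks involved, $\sum\bar A_{\alpha\alpha'}^2\le hn_1/M$. By part 1 of Lemma 3.5, the Cauchy–Schwarz inequality and (10), the entries of $A'$ that are used have sum of squares at most

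$$M\sum\bar A_{\alpha\alpha'}^2\big(8\sqrt{\rho_{\alpha\alpha'}}+2\gamma^2\big)\le(8\sqrt\rho+2\gamma^2)\,hn_1 .$$

The corresponding entries of $XB'X^T$ lie in at most $hn_1$ rows, each of norm at most one. A second application of Cauchy–Schwarz gives (11).

Now divide the terms of (9) into three classes. The arguments for classes (i) and (iii) use only properties shared by $A'$ and $B'$, so for these two classes we may assume that $A'$ has exactly $h$ active blocks.

(i) *Terms with $\min(x_{\alpha\beta},x_{\alpha'\beta'})<\theta$.* Fix $\alpha,\alpha'$. Each $\beta'$ has at most $\Delta$ neighbors $\beta$ in $\bar B$, and $\sum_{\beta'}x_{\alpha'\beta'}=1$. The terms with $x_{\alpha\beta}<\theta$ thus use at most a fraction $\theta\Delta$ of the submatrix. The same holds for those with $x_{\alpha'\beta'}<\theta$. Hence (10) holds with $\rho=2\theta\Delta$.

(ii) *Other terms in which $\beta$ has the color of $\alpha$, and $\beta'$ has the color of $\alpha'$.* These involve only blocks active for both matrices, of which there are at most $h$. Fix such a block $t$, and $i\ne i'$. Draw $(\omega,\omega')$ with probability $(S_iS_{i'}^T)_{\omega\omega'}^2/|\Omega|^{rm}$. This is a product distribution whose $i$th factor is the distribution of questions in $r$ copies of $\Gamma$. Players of the repeated game can generate the other factors using shared randomness.

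Let the first player choose $\zeta$, with the same list of cells as $\omega$, with probability $x_{(t,i,\omega),(t,i,\zeta)}$. Let the second choose $\zeta'$, with the same list of cells as $\omega'$, with probability $x_{(t,i',\omega'),(t,i',\zeta')}$. With the remaining probability they choose arbitrarily within these cells. They answer with the $i$th factors of $\zeta$ and $\zeta'$.

If $(T_iT_{i'}^T)_{\zeta\zeta'}\ne0$, they win all $r$ copies. By Lemma 3.4 this has probability at most $\vartheta^r$. Multiplying by $(F^t_{ii'})^2|\Omega|^{rm}$ and summing over $t,i,i'$ gives (10) with $\rho=\vartheta^r$.

(iii) *All remaining terms.* Here the ordered pairs of colors differ, so each term is at most $\gamma M$ in absolute value, by part 2 of Lemma 3.5. There are at most $\Delta hn_1/M$ pairs $(\alpha,\alpha')$. Each has at most $\theta^{-2}$ pairs $(\beta,\beta')$ with $x_{\alpha\beta},x_{\alpha'\beta'}\ge\theta$. This class contributes at most $\Delta\gamma\theta^{-2}hn_1$.

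Adding the three bounds, and using (4) and (8), gives $|A'\bullet XB'X^T|\le\epsilon w/2$. □

**Proof of Theorem 2.2:** Apply Proposition 3.1 to the formula, and construct (5). Since $n_1\le\ell^{O(1)}\sqrt{\log n}$, we can choose $C$ so that $11n_1\le n^\delta$ whenever $n\ge\ell^C$. Complete the bases by $u_\nu=v_\nu=e_\nu$ for $n_2<\nu\le n$. The construction takes polynomial time.

Let $\mathcal X$ be either the set of permutation matrices of order $n$, or the set of matrices $V^TXV$ with $X$ a permutation matrix of order $n+1$. In both cases $\mathcal X\subset\mathcal O$, and the problem under consideration is to minimize $\operatorname{tr}AXBX^T$ over $\mathcal X$.

Multiplying an orthogonal matrix by a reflection, and in particular by a transposition, changes it by 2 in nuclear norm. Hence each $X\in\mathcal X$ is within nuclear distance $2n_1+6$ of some $X^\circ\oplus I$, where $X^\circ$ is a permutation matrix of order $n_2$. Conversely, each such $X^\circ\oplus I$ is within this distance of $\mathcal X$.

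For arbitrary $0\le p,q\le n$, let $p^\circ$ be the largest multiple of $n_0$ not exceeding $\min(p,n_2)$, and define $q^\circ$ likewise. On $\mathcal O$, the function $\phi_X(p,q)$ is 2-Lipschitz in $X$ for the nuclear norm, and 1-Lipschitz in each of $p$ and $q$. For $X$ and $X^\circ$ as above, it follows that

$$|\phi_X(p,q)-\phi_{X^\circ}(p^\circ,q^\circ)|\le6n_1+12\le7n_1 .$$

Put $w_{pq}=\min(p,q,n-p,n-q)$. Passing from $(p,q,n)$ to $(p^\circ,q^\circ,n_2)$ changes $pq/n$ by at most $3n_1$, and changes each of $\min(p,q)$ and $w_{pq}$ by at most $n_1$.

Lemmas 4.1 and 4.2 now give the following. In the satisfiable case, a single $X\in\mathcal X$ has $|\phi_X(p,q)-\min(p,q)|\le\epsilon w_{pq}+11n_1$ for all $p,q$. In the unsatisfiable case, every $X\in\mathcal X$ has $|\phi_X(p,q)-pq/n|\le\epsilon w_{pq}+11n_1$ for all $p,q$. Moreover $\phi_X(p,q)$ and $pq/n$ both lie in $[\max(0,p+q-n),\min(p,q)]$, an interval of length $w_{pq}$. Both errors are therefore at most

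$$\epsilon w_{pq}+\min(w_{pq},\lfloor n^\delta\rfloor).\tag{12}$$

Finally let $a,b$ be a sorted pair, and put $c_{pq}=(a_p-a_{p+1})(b_{q+1}-b_q)\ge0$ for $1\le p,q<n$. Summation by parts gives

$$\begin{aligned}
\operatorname{tr}AXBX^T-\langle a,b\rangle_-&=\sum c_{pq}\,[\min(p,q)-\phi_X(p,q)],\\
\operatorname{tr}AXBX^T-\mu&=\sum c_{pq}\,[pq/n-\phi_X(p,q)],\\
W_k&=\sum c_{pq}\min(w_{pq},\lfloor k\rfloor).
\end{aligned}$$

By the last identity, the sum of (12) with weights $c_{pq}$ is exactly $\tau$. The first two identities then prove all parts of the theorem. □

## 5 Semidefinite Programming Relaxations

For $d\ge1$, consider the functions on $\Pi$ given by polynomials of degree at most $2d$ in the entries of $X$. Let $\mathrm{SOS}_d(A,B)$ be the infimum of $\mathcal L(\operatorname{tr}AXBX^T)$ over linear functionals $\mathcal L$ on these functions such that $\mathcal L(1)=1$, and $\mathcal L(f^2)\ge0$ whenever $\deg f\le d$. This is level $d$ of the Lasserre hierarchy [14], with every polynomial identity of degree at most $2d$ that is valid on $\Pi$ imposed.

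The matrix $Y=\mathcal L(\mathbf{vec}(X)\mathbf{vec}(X)^T)$ is feasible in $\mathrm{SDP}(A,B)$, so Proposition 2.1 gives

$$\mathrm{SOS}_d(A,B)\ge\langle\lambda(A),\lambda(B)\rangle_- .\tag{13}$$

The matrix $Y$ also satisfies the assignment and zero-pattern constraints of [23]. For $d\ge2$ it is entrywise nonnegative, because $X_{ij}X_{kl}$ equals its own square on $\Pi$. Thus level 2 is already at least as strong as the doubly nonnegative relaxation.

Say that a real function of variables in $\mathbb F_2$ has degree at most $k$ if it is a sum of functions of at most $k$ variables each.

**Proposition 5.1** [10, 22] *There are constants $c_0,c_1>0$ and $D$ such that, for all large $N_0$, there is a $D$-system with at most $100N_0$ equations and value at most $1-c_0$ having the following property. Some linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2c_1N_0$ satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares of functions of degree at most $c_1N_0$, and vanishes on the indicator of violating each equation.*

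Such a functional exists with high probability for a random system with $N_0$ variables and $100N_0$ equations; see also [17, Theorem 2.1]. By Hoeffding's inequality, that system has value at most $0.6$ with high probability. For large $D$, Markov's inequality shows that with probability at least $0.9$, at most a tenth of its equations contain a variable occurring more than $D$ times. Deleting these equations gives the form stated.

**Theorem 5.2** *Fix $\epsilon$ and $\delta$. There is $\delta'>0$ such that, for all large $n$, there are orthonormal bases $(u_\nu)$, $(v_\nu)$ of $\mathbb R^n$ with the following property. For every sorted pair $a,b$, the matrices (1) satisfy*

$$\mathrm{SOS}_d(A,B)=\langle a,b\rangle_-\quad\text{for }1\le d\le n^{\delta'},$$

*although $|\operatorname{tr}AXBX^T-\mu|\le\tau$ for every $X\in\Pi$.*

**Proof:** Choose the constants of Section 4 using $c_0$ and $D$ from Proposition 5.1. Apply the construction to the system given there, with $N_0=\lfloor n^{\delta/(2rm)}\rfloor$. Then $n_1=O(n^{\delta/2}\sqrt{\log n})$, so $11n_1\le n^\delta$ for large $n$. The proof of Theorem 2.2 gives the assertion about permutations.

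Extend $X(z)$ to order $n$ by an identity block, and define $\mathcal L(f)=\tilde{\mathbb E}f(X(z))$. Every $X(z)$ is a permutation matrix, and each of its entries depends on at most $3rm$ variables. Hence $\mathcal L$ is feasible for $\mathrm{SOS}_d$ whenever $3rmd\le c_1N_0$. For large $n$ this includes all $d\le n^{\delta'}$, where $\delta'=\delta/(3rm)$. We have

$$\operatorname{tr}AX(z)BX(z)^T=\sum_\nu b_\nu\,(X(z)v_\nu)^TA\,(X(z)v_\nu).$$

For $\nu>n_2$ the summand is the constant $a_\nu b_\nu$. For $\nu\le n_2$ it depends only on the variables of the $rm$ equations associated with $\nu$, and by (6) it equals $a_\nu b_\nu$ whenever these equations hold.

On functions of these variables, $\tilde{\mathbb E}$ is a true expectation, since the indicator of an assignment is its own square. The corresponding distribution is supported on solutions of the $rm$ equations. Therefore $\mathcal L(\operatorname{tr}AXBX^T)=a^Tb=\langle a,b\rangle_-$, and (13) completes the proof. □

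## 6 Conclusion

For polynomial-time computable diffuse spectra, and assuming P $\ne$ NP, the basic and projected eigenvalue bounds are optimal in the worst case: no polynomial-time bound always closes a fixed positive fraction of their gap. Unconditionally, $n^{\Omega(1)}$ levels of the Lasserre hierarchy can fail to improve the basic bound at all, even when every permutation has nearly the mean value.

Our instances are large and specially constructed, so these results do not conflict with the success of stronger bounds on benchmark problems. They show that a guarantee explaining that success must use more than the spectra, or must concern spectra that are not diffuse.

Two questions remain. When $\mu-\langle a,b\rangle_-$ is much smaller than $W$, as for two positive semidefinite matrices of low rank, our error term exceeds the whole gap, and we do not know what improvement is possible. We have also not identified an optimal bound for problems with a linear term, where the orthogonal relaxation is itself NP-hard [8].
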